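# The Minimax Time Needed to Choose between Myopic and Full Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the actions of an agent do not affect its environment, maximizing the immediate reward is optimal. When they do, planning may be necessary. Epperlein et al. proposed to choose between the two with a statistical test, leaving open how much interaction such a test needs. We study the minimax time required to distinguish an uncontrolled Markov decision process from one in which the myopic policy loses $\varepsilon$ per step. For $N$ states, a bounded number of actions and a mixing-time bound $H$ at least logarithmic in $N$, we prove that this time is $H(\sqrt N/\varepsilon^2+N/\varepsilon)$ up to logarithmic factors. For any number $A$ of actions and small $\varepsilon$, it is $H\min\{A\sqrt N,N+A\}/\varepsilon^2$, again up to logarithms. Detection is therefore faster than learning, which takes $NAH/\varepsilon^2$ samples. Every test that ignores the reward values needs order $NH/\varepsilon^2$ steps. Finally, when all parameters except $N$ are fixed, the detection time is $N^{2/3}$ up to a logarithm, so the choice can be made before most states have been visited.

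## 1 Introduction

Platforms that allocate demand or recommend products are often run by bandit algorithms. This is justified if their decisions have no effect on future states. Otherwise, a full reinforcement learning (RL) algorithm may earn more. Epperlein et al. [1] automate this choice with an *orchestrator*, which applies a likelihood-ratio (LR) test to the observed transitions and selects an algorithm accordingly.

An orchestrator is most useful if it decides sooner than the full problem could be solved. The analysis in [1] does not tell us whether this is possible. Its error bound is asymptotic and degenerates with the smallest transition probability. In its experiments, testing starts after $N^2A$ steps.

Consider the broker of [1], who buys from suppliers that may adjust their prices in response. The broker does not need to detect every such response. It needs to know whether ignoring the responses costs at least some tolerance $\varepsilon$ per purchase. We determine how long it takes to find this out.

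There are two obstacles. First, actions may slightly change the odds of reaching states that are valuable under the myopic policy. Evidence for this can be pooled across states, at a cost proportional to $\sqrt N/\varepsilon^2$. Second, a sequence of actions may lead to rewards that no single deviation reveals. This costs $N/\varepsilon$. We show that, for a bounded number of actions, nothing is harder than these two cases.

### 1.1 Paper structure

Section 2 recalls the two kinds of environment. Section 3 outlines our orchestrator and reviews related work. Section 4 states the results, Section 5 compares the resulting rates, and Section 6 concludes. All proofs are in the appendix.

## 2 Primer on controlled and uncontrolled environments

A Markov decision process (MDP) has states $[N]$, actions $[A]$, transition matrices $P_1,\dots,P_A$ and deterministic rewards $r(s,a)\in[0,1]$. We take $N,A\ge2$. The rewards are known and the transition matrices are not. Actions are labeled so that action 1 maximizes the immediate reward in every state. The *myopic policy* always plays action 1, and we write $P=P_1$ and $\bar r(s)=r(s,1)$.

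### 2.1 Uncontrolled MDPs

An MDP is *uncontrolled* if $P_1=\dots=P_A$. The law of the state sequence is then the same for all policies, so the myopic policy is optimal.

### 2.2 Controlled MDPs

In a *controlled* MDP, the optimal average reward $g^*$ may exceed the average reward $g^C$ of the myopic policy. If all policies mix in time $H$, finding an $\varepsilon$-optimal policy takes order $NAH/\varepsilon^2$ samples in the worst case, even with a simulator [4]. With a simulator, this is also sufficient up to logarithms [5].

## 3 Reward-aware structure estimation

Our orchestrator has three components:

1. a pilot run, which estimates the value function of the myopic policy;
2. a precise test of whether actions change the expectation of this one function; and
3. a coarse test of whether they change the expectation of any other function.

The coarse test is affordable because the optimal and myopic value functions differ by a function whose variance along the trajectory is proportional to $g^*-g^C$. If no test rejects, the myopic policy is deployed. Otherwise, control passes to a full RL algorithm.

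### 3.1 Related work

Besides [1], the closest works are [2], which gives an RL algorithm whose regret improves when the states are i.i.d., and [3], which chooses between bandit and RL algorithms with a Bayesian test. Neither studies the minimax detection time. Ariu et al. [6] test whether the value of a given policy exceeds a threshold. Kong et al. [7] show that in linear contextual bandits the optimal value can be estimated before a good policy can be learned. Identity testing for Markov chains is treated in [10, 11], and closeness testing for distributions in [8, 9].

We borrow several ideas. Pooling squared signals is classical [12], multiscale sampling is Levin's strategy (see [13]), and our coarse test uses betting as in [14]. Confidence sets for bias functions appear in [15]. One lower bound combines a hidden combination lock [16], the principle that cycle-free observations conceal a planted partition [13, 17], and an urn comparison in the style of [18]. Theorem 4 is a reduction to and from [8, 9].

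We proceed in three steps:

A) *orchestrator:* construct a test and bound its duration;

B) *lower bounds:* show that both terms of this bound are needed;

C) *role of the assumptions:* determine what changes for short horizons and for tests that ignore rewards.

## 4 Main results

### Preliminaries

The ergodicity coefficient of a stochastic matrix $Q$ is $\tau_1(Q)=\frac12\max_{i,j}\sum_k|Q_{ik}-Q_{jk}|$. It is submultiplicative. The letters $c,C$ denote positive absolute constants, and $\tilde\Theta$ hides powers of $\ln(NAH/\varepsilon)$.

**Definition 1.** For an integer $H$, the class $\mathcal M(N,A,H)$ consists of the MDPs in which every deterministic stationary policy $\pi$ satisfies $\tau_1(P_\pi^H)\le1/2$.

**Definition 2.** A *test* knows $N,A,H,\varepsilon$ and $r$. It chooses actions adaptively along a single trajectory from an arbitrary initial state, and then accepts or rejects. It should accept if the MDP is uncontrolled and reject if $g^*-g^C\ge\varepsilon$. The *detection time* $T^*$ is the least number of steps for which some test has both error probabilities at most $1/4$ throughout $\mathcal M(N,A,H)$.

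Put
$$\Phi=\min\{A\sqrt N,\;N+A\}.$$

### 4.1 The orchestrator

Given an error level $\alpha$ and sufficiently large absolute constants $C_1,C_2$, set
$$L=\Big\lceil C_1\ln\frac{NAH}{\varepsilon\alpha}\Big\rceil,\quad K=HL,\quad m=\Big\lceil L^{C_2}\Big(\frac{\Phi}{\varepsilon^2}+\frac{NA}{\varepsilon}\Big)\Big\rceil,\quad T_1=mK.$$

**Pilot.** Play action 1 for $K$ steps, and then for $T_1+K$ further steps, whose states we call $s_1,s_2,\dots$. Sums over $t$ run from 1 to $T_1$. Divide these times into $m$ blocks of length $K$. Let $n(s)$ be the number of visits to $s$, and $b(s)$ the number of blocks containing $s$. The *frequent* states are $F=\{s:b(s)\ge4L\}$.

Let $\tilde g$ be the average of $\bar r(s_t)$. Let $\tilde f(s)$ be the average of $K^{-1}\sum_{j<K}\bar r(s_{t+j})$ over the visits $t$ to $s$. For $v\in\mathbb R^N$, define
$$\Delta_tv=v(s_{t+1})-v(s_t),\qquad \hat{\mathcal E}_s(v)=\sum_{t:s_t=s}(\Delta_tv)^2,$$
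$$\omega_s(v)=L^2\Big(\sqrt{\hat{\mathcal E}_s(v)}+\sqrt{n(s)/K}+1\Big).$$
Choose as $\hat f$ any $v\in[0,1]^N$ that satisfies, at every visited state,
$$|v(s)-\tilde f(s)|\le L\sqrt{\frac K{n(s)}},\qquad \Big|\sum_{t:s_t=s}\Big(\Delta_tv+\frac{\bar r(s)-\tilde g}{K}\Big)\Big|\le\omega_s(v).\tag{1}$$
If there is none, put $\hat f=0$.

**Slices and counts.** The *slices* of $v\in[-1,1]^N$ at $s$ are the $2L+2$ functions
$$\chi(x)=\min\Big\{1,\Big(\frac{\pm(v(x)-v(s))}{y}-1\Big)_+\Big\},\qquad y\in\{1,\tfrac12,\dots,2^{-L}\}.$$
A *count of intensity $\nu$* for $(s,a,\chi)$ is obtained by drawing a Poisson($\nu$) number of successors of $(s,a)$ and counting each successor $x$ with probability $\chi(x)$. It is Poisson with mean $\nu P_a\chi(s)$.

**Tests.** Each count or pair below uses fresh samples.

*Dense test.* For each $s\in F$, choose an action $a$ and a slice of $\hat f$ uniformly at random. Take counts of intensity $n(s)$ for actions $a$ and 1, and record the sign of their difference, breaking ties by a fair coin. Do this twice with the same action and slice, and let $Z_s$ be the product of the two signs. Reject if $\sum_sZ_s>\sqrt{2NL}$.

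*Sparse test.* For each $s\in F$ and each power of two $1\le k\le A$, draw $k$ independent uniform actions. For each of them and each slice of $\hat f$, take counts $X,Y$ of intensity $L^2n(s)/k$ for that action and for action 1. Reject if some pair has $(X-Y)^2>2L(X+Y)$.

*Scan test.* For each $s\in F$ and each $a$, draw a Poisson($n(s)/A$) number of pairs $(x,x')$, with independent $x\sim P_a(s,\cdot)$ and $x'\sim P(s,\cdot)$. A *candidate* consists of a vector $v\in[-1,1]^N$ with entries in $T_1^{-1}\mathbb Z$ and, for each $s\in F$, an action $a_s$, a slice $\chi_s$ of $v$, and a bet $\beta_s\in\{0\}\cup\{\pm2^{-j}:2\le j\le L+3\}$. Reject if some candidate has
$$\prod_{s\in F}\ \prod_{\text{pairs for }(s,a_s)}\big(1+\beta_s(\chi_s(x)-\chi_s(x'))\big)>e^{(N+1)L}.\tag{2}$$

The agent has no simulator, so it must wait at each state for the samples it wants. In an uncontrolled MDP its actions cannot lengthen this wait. A long wait is therefore itself grounds for rejection.

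**Algorithm 1.** Repeat the following round $L$ times, and accept if no round rejects.

1. Run the pilot and compute $F$ and $\hat f$.
2. For each $s\in F$, list the actions that the three tests request at $s$.
3. For $3L^7T_1$ steps, play the next requested action at the current state, or action 1 if none is pending.
4. Reject if a request remains unserved or one of the tests rejects.

**Theorem 1.** *For $\varepsilon,\alpha\in(0,1/2)$, both error probabilities of Algorithm 1 on $\mathcal M(N,A,H)$ are at most $\alpha$. Its duration is at most*
$$C\,H\Big(\frac{\Phi}{\varepsilon^2}+\frac{NA}{\varepsilon}\Big)\ln^C\frac{NAH}{\varepsilon\alpha}.$$

The proof is in Sections A.1–A.3.

### 4.2 Lower bounds

In the remaining statements, $N\ge4$, $H\ge4$ and $\varepsilon\le1/32$.

**Theorem 2.** *We have $T^*\ge cH\Phi/\varepsilon^2$. If $H\ge2\log_2N+4$, then also*
$$T^*\ge\frac{cNH}{\varepsilon\ln^2N}.$$

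The proof is in Section A.4. Together, Theorems 1 and 2 give our main result.

**Corollary 3.** *If $A$ is bounded and $H\ge2\log_2N+4$, then*
$$T^*=\tilde\Theta\Big(H\Big(\frac{\sqrt N}{\varepsilon^2}+\frac N\varepsilon\Big)\Big).$$
*For arbitrary $A$ and $H$, if $\varepsilon\le\Phi/(NA)$, then*
$$T^*=\tilde\Theta\Big(\frac{H\min\{A\sqrt N,N+A\}}{\varepsilon^2}\Big).$$

### 4.3 Short horizons and reward-blind tests

The logarithmic condition on $H$ is necessary for the term linear in $N$.

**Theorem 4.** *Fix $A$ and $\varepsilon$, and let $N\to\infty$. For fixed $H$, the detection time is $\Omega(N^{2/3})$ and $O(N^{2/3}\ln N)$. For $H=o(\ln N)$, it is $N^{2/3+o(1)}$.*

Call a test *reward-blind* if it is told the myopic policy and observes states and actions, but never sees reward values. The LR test of [1], run under a fixed randomization of the myopic policy, is an example.

**Theorem 5.** *Every reward-blind test meeting the error requirements of Definition 2 needs at least $cNH/\varepsilon^2$ steps.*

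These theorems are proved in Sections A.5 and A.6.

## 5 Evaluation of the bounds

The table collects the worst-case rates for bounded $A$, without logarithms.

| Task | Samples | Source |
|---|---|---|
| Learning an $\varepsilon$-optimal policy with a simulator | $NH/\varepsilon^2$ | [4, 5] |
| Reward-blind detection | at least $NH/\varepsilon^2$ | Theorem 5 |
| Detection, $H\ge2\log_2N+4$ | $H(\sqrt N/\varepsilon^2+N/\varepsilon)$ | Corollary 3 |
| Detection, $H$ and $\varepsilon$ fixed | $N^{2/3}$ | Theorem 4 |

In the third row, detection is faster than learning by the factor $\min\{\sqrt N,1/\varepsilon\}$. The second row shows that this saving requires the reward values. With many actions and small $\varepsilon$, the factor becomes $\max\{\sqrt N,\min\{N,A\}\}$.

## 6 Conclusions

An agent can discover that it needs to plan sooner than it can learn a good plan. We have determined the time required, up to logarithms, for bounded action sets with $H\ge2\log_2N+4$, and for all action sets at small tolerance.

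For large $A$, the coefficient of $H/\varepsilon$ is located only between $N$ and $NA$. Our result is also purely statistical: the scan test is an exhaustive search, we give no efficient method for solving (1), and the logarithmic factors are not optimized.

## A Appendix

### A.1 The pilot

In Sections A.1–A.3, $x\lesssim y$ means $x\le L^cy$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $T_1^c2^{-L/c}$. Here $c$ does not depend on $C_1,C_2$. We fix $C_2$ large and then $C_1$ large. Since $\ln(T_1/\alpha)=O(L/C_1+C_2\ln L)$, these failure probabilities are then much smaller than $\alpha/L$. All statements hold uniformly in the state at which the round begins.

Because $\tau_1(P^K)\le2^{-L}$, the odd pilot blocks are jointly within total variation $m2^{-L}$ of independent stationary blocks. The same holds for the even blocks. Put $G(s)=\sum_{j<K}P^j(s,s)\ge1$.

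**Lemma 6.** *W.h.p., $n(s)\le3LG(s)b(s)$ for all $s$. If the MDP is uncontrolled, then w.h.p. all requests are served.*

*Proof.* From any state, the expected number of visits to $s$ in $K$ steps is at most $G(s)$. By Markov's inequality and the strong Markov property, a block contains $j\lceil2G(s)\rceil$ visits with probability at most $2^{-j}$. Taking $j=L$ proves the first claim.

Let $q(s)$ be the probability that a stationary block contains $s$. Chernoff's bound, applied to the odd and even blocks, gives $b(s)\le6mq(s)+2L$ w.h.p. Hence $mq(s)\ge b(s)/12$ on $F$.

Started at $s$, the number of visits in $K$ steps has mean $G(s)$ and second moment at most $2G(s)^2$. By the Paley–Zygmund inequality, it is at least $G(s)/2$ with probability at least $1/8$.

Suppose the MDP is uncontrolled, and cut step 3 into $L^7m$ stretches of length $3K$. In each stretch, use $K$ steps to mix, $K$ steps to hit $s$, and $K$ steps to revisit it. Given the past, the stretch contains at least $G(s)/2$ visits with probability at least $(q(s)-2^{-L})/8\ge q(s)/16$. So w.h.p. each $s\in F$ receives at least
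$$L^7mq(s)G(s)/64\ge L^6n(s)/2304\ge L^5n(s)$$
visits. By Poisson tail bounds, the number of requests at $s$ is w.h.p. $O(L^4n(s))$. ∎

Define
$$f=\frac1K\sum_{j<K}P^j\bar r,\qquad V_s(v)=\sum_xP(s,x)(v(x)-v(s))^2,$$
$$\mathcal E(v)=\sum_sn(s)V_s(v),\qquad \hat{\mathcal E}(v)=\sum_s\hat{\mathcal E}_s(v).$$
For $v\in[-1,1]^N$, telescoping $v(s_t)^2$ gives
$$\hat{\mathcal E}(v)\le1-2\sum_tv(s_t)\Delta_tv.\tag{3}$$

The next bound contains no power of $H$, which is what makes Theorem 1 linear in $H$. Its proof is a discrete energy estimate of Caccioppoli type.

**Lemma 7.** *W.h.p., $\mathcal E(\hat f-f)\lesssim N$.*

*Proof.* **Feasibility of $f$.** Split the visits to $s$ by their residue modulo $K$. Within each class, the errors of the returns defining $\tilde f(s)$ are martingale differences bounded by 1. Azuma's inequality, a union bound over the number of visits, and Cauchy–Schwarz give $|\tilde f(s)-f(s)|\le\sqrt{2KL/n(s)}$ w.h.p.

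Since $Pf-f=(P^K\bar r-\bar r)/K$, the summand in (1) for $v=f$ equals
$$[f(s_{t+1})-Pf(s)]+[P^K\bar r(s)-\tilde g]/K.$$
We use the empirical Bernstein inequality [19]. For $k$ i.i.d. variables in $[0,1]$, with probability at least $1-4e^{-L}$, the sum deviates from its mean by at most $C(\sqrt{LS}+L)$, where $S$ is the sum of squared deviations from the sample mean. With a union bound over $k$, this bounds the sum of the first brackets by $C(\sqrt{L\hat{\mathcal E}_s(f)}+L)$.

Hoeffding's inequality on blocks gives $|P^K\bar r(s)-\tilde g|\le C\sqrt{L/m}$ w.h.p. As $n(s)\le mK$, the remaining terms contribute at most $C\sqrt{Ln(s)/K}$. Thus $f$ satisfies (1) w.h.p.

**Empirical energy.** Put $z=\hat f-f$ and $\omega_s=\omega_s(\hat f)+\omega_s(f)$. By (1), for each visited $s$ and $v\in\{f,\hat f\}$,
$$|z(s)|\le2L\sqrt{\frac K{n(s)}},\quad \Big|\sum_{t:s_t=s}\Delta_tz\Big|\le\omega_s,\quad \Big|\sum_{t:s_t=s}\Delta_tv\Big|\le\omega_s+\frac{n(s)}K.\tag{4}$$
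Let $Y=\sum_s|z(s)|\omega_s$ and $X_v=\sum_tz(s_t)^2(\Delta_tv)^2$. From (3), (4) and Cauchy–Schwarz,
$$\hat{\mathcal E}(z)\le1+2Y,\qquad Y\lesssim\sqrt{N(X_f+X_{\hat f})}+N.\tag{5}$$
Apply (3) to the pointwise product $zv$, and expand
$$\Delta_t(zv)=z(s_t)\Delta_tv+v(s_t)\Delta_tz+\Delta_tv\,\Delta_tz.$$
By (4), the three resulting sums are at most $Y+4L^2N$, $Y$ and $\sqrt{X_v\hat{\mathcal E}(z)}$ in absolute value. Also $z(s_t)\Delta_tv=\Delta_t(zv)-v(s_{t+1})\Delta_tz$. Hence
$$X_v\le2\hat{\mathcal E}(zv)+2\hat{\mathcal E}(z)\lesssim N+Y+\sqrt{X_v(1+2Y)},$$
which gives $X_v\lesssim N+Y$. Substituting into (5) yields $Y\lesssim N$ and $\hat{\mathcal E}(z)\lesssim N$.

**Passing to $\mathcal E$.** Any $U\in[0,1]$ satisfies $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$. Apply this conditionally to $(\Delta_tv)^2/4$. For fixed $v\in[-1,1]^N$, it follows that
$$\mathbb E\exp\big(\mathcal E(v)/8-\hat{\mathcal E}(v)/4\big)\le1.$$
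Take a union bound over the grid of mesh $1/T_1$. Rounding to this grid changes each form by $O(1)$. So w.h.p. $\mathcal E(v)\le2\hat{\mathcal E}(v)+CNL$ for all $v\in[-1,1]^N$, including $z$. ∎

### A.2 Consequences of a suboptimal myopic policy

Suppose $\bar\varepsilon=g^*-g^C\ge\varepsilon$. The MDP is unichain, so the equation
$$g^*+h^*(s)=\max_a\{r(s,a)+P_ah^*(s)\}$$
has a solution [20, Ch. 8]. Let $\pi^*$ attain the maximum. The span of $h^*$ is at most $\sum_j\tau_1(P_{\pi^*}^j)\le2H$. We may therefore normalize $f^*=h^*/K$ to lie in $[0,1]^N$. Put
$$u=f^*-\hat f,\qquad d(v)=\sum_{s\in F}n(s)\,|P_{\pi^*(s)}v(s)-Pv(s)|.$$

**Lemma 8.** *With probability at least $0.9$,*
$$\mathcal E(\hat f)\lesssim m,\qquad \mathcal E(u)\lesssim m\bar\varepsilon,\qquad d(\hat f)+d(u)\ge m\bar\varepsilon/8.$$

*Proof.* Let $\delta=(g^*-\bar r)/K+f^*-Pf^*$. The optimality equation and the inequality $r(s,a)\le\bar r(s)$ give
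$$0\le\delta(s)\le P_{\pi^*(s)}f^*(s)-Pf^*(s).\tag{6}$$
Moreover, $\sum_{j<K}P^j\delta=g^*-f+f^*-P^Kf^*\le2$. In particular, $G(s)\delta(s)\le2$. The sum of $\delta$ over a stationary block has mean $\bar\varepsilon$, and by the Markov property its second moment is at most $4\bar\varepsilon$.

Chebyshev's inequality on the odd blocks now gives $\sum_sn(s)\delta(s)\ge m\bar\varepsilon/4$ with probability at least $0.99$. By Lemma 6, states outside $F$ contribute at most $24NL^2\le m\bar\varepsilon/8$. Thus (6) gives $d(f^*)\ge m\bar\varepsilon/8$, which implies the third claim.

For fixed $v\in[-1,1]^N$, taking expectations in (3) gives
$$\mathbb E\,\mathcal E(v)\le1+2\,\mathbb E\sum_t|v(s_t)-Pv(s_t)|.$$
For $v=f$, the right side is at most $1+2m$. For $v=f^*-f$, we have $v-Pv=\delta-(g^*-P^K\bar r)/K$ and $|g^*-P^K\bar r|\le2\bar\varepsilon$. The right side is then $O(m\bar\varepsilon)$. Markov's inequality, Lemma 7 and $N\le m\varepsilon$ give the first two claims. ∎

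For a slice $\chi$ of $v$ at $s$, write $\lambda=n(s)P\chi(s)$ and $\lambda^*=n(s)P_{\pi^*(s)}\chi(s)$. Define
$$I_s(v)=\max_\chi\frac{(\lambda^*-\lambda)^2}{\lambda^*+\lambda+1}.$$

**Lemma 9.** *If $v\in[-1,1]^N$ and $d(v)\ge1$, then*
$$\sum_{s\in F}I_s(v)\gtrsim\frac{d(v)^2}{\mathcal E(v)+d(v)+N}.$$

*Proof.* The signed sum of $y\chi(x)$ over all slices is within $2^{-L}$ of $v(x)-v(s)$. Therefore the numbers $e_s=\max_\chi y|\lambda^*-\lambda|$ satisfy $\sum_se_s\ge d(v)/(4L+4)$.

Every slice has $y^2\lambda\le n(s)V_s(v)$. Since $\lambda^*+\lambda\le2\lambda+|\lambda^*-\lambda|$ and $y\le1$, the slice attaining $e_s$ shows that
$$I_s(v)\ge\frac{e_s^2}{2n(s)V_s(v)+e_s+1}.$$
Sum over $s$ and apply Cauchy–Schwarz. ∎

### A.3 Proof of Theorem 1

The bound on the duration follows from the choice of parameters. For the errors, generate the successors of each pair $(s,a)$ in step 3 in advance, as independent i.i.d. lists. The three tests are then defined even if some requests go unserved. A round rejects exactly when a request is unserved or one of these tests rejects. We may therefore analyze the tests with independent samples, conditionally on the pilot.

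**Uncontrolled MDPs.** All requests are served w.h.p. by Lemma 6. The $Z_s$ are independent fair signs. In the sparse test, $X-Y$ given $X+Y$ is a sum of $X+Y$ fair signs. By Hoeffding's inequality, neither test rejects w.h.p. In the scan test, each product has mean 1 and there are at most $e^{NL}$ candidates. It thus rejects with probability at most $e^{-L}$. A union bound over the rounds gives error at most $\alpha$.

**MDPs with $\bar\varepsilon\ge\varepsilon$.** Condition on a pilot satisfying Lemma 8. We show that some test rejects with probability at least $1/6$.

*Case 1: $d(\hat f)\ge m\bar\varepsilon/16$.* Write $I_s=I_s(\hat f)$. Lemma 9 gives $\sum_sI_s\gtrsim m\varepsilon^2$, so $\sum_sI_s\ge L^3\Phi$ for large $C_2$.

Suppose first that $\sum_{s:I_s\ge1}I_s\ge A$. For these states, let $k_s$ be the largest power of two not exceeding $\min\{I_s,A\}$. Then $\sum k_s\ge A/2$. With probability at least $1-e^{-1/2}>1/3$, the sparse test draws $\pi^*(s)$ at scale $k_s$ for some such $s$. For the best slice,
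$$(\mathbb EX-\mathbb EY)^2\ge L^2\,\mathbb E(X+Y).$$
Chebyshev's inequality for $X-Y$ and Markov's inequality for $X+Y$ then give rejection with probability at least $1/2$.

Otherwise $\sum_sI_s<N+A$. This forces $\Phi=A\sqrt N$ and $\sum_s\min\{I_s,1\}\ge L^3A\sqrt N/2$. We use the following bound for independent Poisson variables $X,Y$ with means $\lambda^*,\lambda$:
$$\big(\mathbb E\operatorname{sign}(X-Y)\big)^2\ge c\min\Big\{1,\frac{(\lambda^*-\lambda)^2}{\lambda^*+\lambda+1}\Big\}.\tag{7}$$
To prove it, condition on $X+Y=k$. Up to orientation, the sign is the majority of $k$ independent signs of mean $\rho=|\lambda^*-\lambda|/(\lambda^*+\lambda)$. For $k=2j+1$, the mean of this majority has derivative $k\binom{2j}j((1-\rho^2)/4)^j$ in $\rho$. The mean is therefore at least $c\min\{1,\rho\sqrt k\}$. An even $k\ge2$ gives the same mean as $k-1$. If $\lambda^*+\lambda\le1$, then $k\ge1$ with probability at least $(\lambda^*+\lambda)/2$. Otherwise $k\ge(\lambda^*+\lambda)/2$ with constant probability. This proves (7).

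For every choice of action and slice, the mean of $Z_s$ is a square. Hence (7) gives $\mathbb EZ_s\ge c\min\{I_s,1\}/(AL)$. The sum $\sum_sZ_s$ has mean at least $cL^2\sqrt N$ and variance at most $N$. So the dense test rejects with probability at least $1/2$.

*Case 2: $d(u)\ge m\bar\varepsilon/16$.* Round $u$ to a grid vector $v$. This changes $d$ and $\mathcal E$ by $O(1)$. Lemmas 8 and 9 give $\sum_sI_s(v)\gtrsim m\varepsilon$, so $\sum_sI_s(v)\ge L^2NA$.

Consider the candidate with vector $v$, actions $\pi^*(s)$ and the slices attaining $I_s(v)$. With $\rho$ as above, give $\beta_s$ the sign of $\lambda^*-\lambda$ and a magnitude in $(\rho/8,\rho/4]$. If $\rho<2^{-L}$ or $\lambda^*=\lambda=0$, take $\beta_s=0$ instead. Such states contribute at most 1 to $\sum_sI_s(v)$. Thus
$$W:=\frac1A\sum_s|\beta_s|\,|\lambda^*-\lambda|\ge cL^2N.$$
For $|z|\le1/4$, we have $\ln(1+z)\ge z-z^2$ and $\ln^2(1+z)\le4z^2$. Also $(\chi(x)-\chi(x'))^2\le\chi(x)+\chi(x')$. The logarithm of the product in (2) is a compound Poisson sum, and these inequalities show that it has mean at least $3W/4$ and variance at most $W$. It exceeds $(N+1)L$ with probability at least $1/2$.

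Each round therefore rejects with probability at least $0.15$, given all earlier rounds. The error is at most $0.85^L\le\alpha$. ∎

### A.4 Proof of Theorem 2

**A common frame.** From every state, the process resets to a state *start* with probability $1/H$. This ensures membership in $\mathcal M(N,A,H)$. In the absence of a reset, it moves as follows.

From *start*, it enters a *gadget* with probability $\zeta$ and otherwise moves to *lose*. The gadget leads to a terminal state exactly $D\le H/2$ steps after *start*. Terminal states are held until the next reset. Unless stated otherwise, they are *win*, with reward 1, and *lose*, with reward 0. All other rewards are 0. The initial state is *lose*, and unused states lead there. Then
$$g_\pi=\zeta(1-1/H)^D\,\mathbb E_\pi[\text{terminal reward of the gadget}],\qquad(1-1/H)^D\ge\tfrac12.\tag{8}$$
Rewards do not depend on the action here. A bonus of order $\varepsilon$ for action 1 would make the myopic policy unique and change only constants.

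Let $Q_0$ be the law of $n$ complete runs of an uncontrolled gadget. Let $Q$ be the corresponding law for a gadget drawn from a prior under which $g^*-g^C\ge\varepsilon$ with probability at least $0.9$. We claim that
$$\mathrm{TV}(Q,Q_0)\le0.2\ \text{ for every strategy}\quad\Longrightarrow\quad T^*>\frac{(n+1)H}{10\zeta}.\tag{9}$$
Indeed, within that many steps, more than $n$ runs begin with probability at most $0.1$. Resets and entries have the same law under both hypotheses, and completing interrupted runs only adds information. The two trajectory laws are thus within total variation $0.3$. A valid test would separate them by at least $0.9\cdot\frac34-\frac14>0.3$.

**The first bound.** Take $\zeta=1$, $D=2$ and $\eta=16\varepsilon$. The gadget selects one of $M$ decision states uniformly. The action then produces an outcome $y\in\{\pm1\}$, meaning *win* or *lose*. Under $Q_0$, outcomes are fair.

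First let $M=1$, and give one uniformly chosen action $a\ge2$ the outcome mean $\eta$. By convexity and the chain rule, $\mathrm{KL}(Q_0\|Q)\le n\eta^2/(A-1)$. Pinsker's inequality and (9) give $T^*\ge cHA/\varepsilon^2$. In particular, we may assume from now on that $N$ exceeds a large constant.

Now let $M=N-3$. Independently for each decision state, draw $\theta(s)\in\{2,\dots,A\}$ and $\sigma(s)\in\{\pm1\}$ uniformly. The outcome mean is $\eta\sigma(s)\mathbf 1\{a=\theta(s)\}$. With probability at least $0.9$, at least a quarter of the signs are positive. Then (8) gives $g^*-g^C\ge\varepsilon$.

Reveal the sequence of decision states in advance. The likelihood ratio is $\prod_s\Lambda_s$, with $\Lambda_s=(A-1)^{-1}\sum_{a\ge2}E_{s,a}$, where
$$E_{s,a}\pm O_{s,a}=\prod_{\text{outcomes }y\text{ at }(s,a)}(1\pm\eta y).$$
An observation at $(s,a)$ changes $(E,O)$ to $(E+\eta yO,\ O+\eta yE)$. After $j$ visits to $s$, put
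$$e_j=\sum_{a\ge2}\mathbb E_0(E_{s,a}-1)^2,\qquad o_j=\sum_{a\ge2}\mathbb E_0O_{s,a}^2.$$
For any adaptive strategy,
$$e_{j+1}\le e_j+\eta^2o_j,\qquad o_{j+1}\le o_j+2\eta^2(1+e_j).$$
By induction, $1+e_j$ and $o_j$ are bounded by the even and odd parts of $\sum_k\binom jk(2\eta^2)^k$.

The martingales $E_{s,a}-1$ are orthogonal across $a$, since only one changes at a time. So $\mathbb E_0(\Lambda_s-1)^2=e_j/(A-1)^2$. The arithmetic–geometric mean inequality gives $\Lambda_s\ge(1-\eta^2)^{j/2}\ge(1+\eta^2)^{-j}$.

Now use $-\ln\Lambda\le(1-\Lambda)+(1-\Lambda)^2/\Lambda$, and average over $j\sim\mathrm{Bin}(n,1/M)$. For $x=n\eta^2/M\le1$,
$$\mathrm{KL}(Q_0\|Q)\le\frac{M}{(A-1)^2}\,\mathbb E\Big[(1+\eta^2)^j\sum_{k\ge2}\binom jk(2\eta^2)^k\Big]\le\frac{Me^x}{(A-1)^2}\sum_{k\ge2}\frac{(4x)^k}{k!}\le\frac{CMx^2}{A^2}.$$
Thus (9) applies with $n=\lfloor c\min\{M,A\sqrt M\}/\eta^2\rfloor$. Since $\Phi\le A+\min\{N,A\sqrt N\}$, the first bound follows.

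**The second bound.** Let $d$ be maximal with $(d+1)2^d+3\le N$. Put $M=2^d$, $D=d+2$ and $\zeta=4\varepsilon$. The gadget has layers $0,\dots,d$ of $M$ states each, and is entered uniformly in layer 0. Actions beyond 2 duplicate action 2. Under $Q_0$, each transition is uniform on the next layer, and layer $d$ leads to *lose*.

For the prior, choose a uniform subset $U_\ell$ of layer $\ell$ of size $M2^{-\ell}$. Choose also a uniform key $\theta(s)\in\{1,2\}$ for each state, all independently. From $s\in U_\ell$, the action $\theta(s)$ leads to a uniform state of $U_{\ell+1}$. Every other state–action pair in layer $\ell$ leads to a uniform state of the complement of $U_{\ell+1}$. Layer $d$ leads to *win* from $U_d$ and to *lose* otherwise.

The optimal policy always wins. The myopic policy wins with probability $2^{-d}$ on average over the prior. By Markov's inequality and (8), $g^*-g^C\ge\varepsilon$ with probability at least $0.9$.

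Let $z(s)$ indicate membership in the hidden subset. Put $p_\ell(1)=2^{-\ell}$ and $p_\ell(0)=1-2^{-\ell}$. A transition $(s,a,x)$ out of layer $\ell<d$ contributes the likelihood factor
$$R(s,a,x)=\frac{\mathbf 1\big\{z(x)=z(s)\mathbf 1\{a=\theta(s)\}\big\}}{p_{\ell+1}(z(x))}.$$
The strategy's action probabilities cancel from all likelihood ratios.

We first replace the labels by independent ones with laws $p_\ell$. For $p\le1/2$, let $B_k$ be the largest atom of $\mathrm{Bin}(k,p)$. Comparing atoms at $\lfloor kp\rfloor$ gives $B_k\ge(1-2/k)B_{k-1}$. A uniform subset of size $Mp$ is an independent labeling conditioned on its modal size. Hence the probability of any labeling of $n\le M/2$ given states is at most
$$B_{M-n}/B_M\le(1-4/M)^{-n}$$
times its independent value. Over all layers, the replacement costs a factor of at most $\xi=(1-4/M)^{-nd}$.

With independent labels, $R(s,a,x)$ averages to 1 over the hidden variables of either endpoint. For the endpoint $s$, this uses $p_{\ell+1}(1)=p_\ell(1)/2$. Regard the observed transitions between layers as an undirected multigraph. If it is a forest, then removing leaves one at a time gives
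$$\mathbb E\Big[\psi(z(x))\prod R\Big]=\mathbb E\,\psi(z(x))\tag{10}$$
for every state $x$ and function $\psi$.

Call a history *clean* if it contains no cycle and no win. Observed losses contribute factors of at most 1, which we discard. Then (10) has three consequences.

- A clean history $h$ has $Q(h)\le\xi Q_0(h)$.
- If $h$ extends a clean history by closing a cycle at $x$, then $Q(h)\le2\xi Q_0(h)$. Here we bound the last factor by $1/p_{\ell+1}(z(x))$, whose mean is 2.
- A clean history $h$ ending in layer $d$, followed by a win, has $Q$-probability at most $\xi Q_0(h)/M$.

A cycle of transitions implies a cycle in the incidence graph between runs and states. Under $Q_0$, the expected number of such cycles through $k\ge2$ runs is at most $(n(d+1)/M)^k$. Therefore
$$\mathrm{TV}(Q,Q_0)\le\xi-1+2\xi\sum_{k\ge2}\Big(\frac{n(d+1)}M\Big)^k+\frac{\xi n}M.$$
This is at most $0.2$ for $n=\lfloor cM/d\rfloor$. Since $M/d\ge cN/\ln^2N$, (9) completes the proof. ∎

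### A.5 Proof of Theorem 4

We use two results on unknown distributions $\mu,\nu$ on $k$ points. One can distinguish $\mu=\nu$ from $\|\mu-\nu\|_1\ge\eta$, with error at most $1/3$, using $O(k^{2/3}\eta^{-4/3}+k^{1/2}\eta^{-2})$ samples from each [8]. For $\eta=1/2$, order $k^{2/3}$ samples are necessary [8, 9].

**Lower bound.** Use the frame of Section A.4 with $\zeta=1$, $D=2$ and $N-3$ decision states. Draw a fair index $i\in\{1,2\}$. Draw the decision state from $\mu$ if $i=1$ and from $\nu$ if $i=2$. The action $a$ wins exactly when $\min\{a,2\}=i$. Averaging over $i$ given the state defines an MDP, and each run can be simulated with one sample.

If $\mu=\nu$, this MDP is uncontrolled. In general, the myopic policy wins with probability $1/2$, and the optimal policy with probability $1/2+\|\mu-\nu\|_1/4$. By (8), $\|\mu-\nu\|_1\ge1/2$ implies $g^*-g^C\ge1/16$. Stopping a test of duration $T$ after $12T/H$ runs adds at most $1/12$ to its error. Hence $T^*\ge cHN^{2/3}$.

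**Upper bound.** Put $J=H\lceil\log_2(2/\varepsilon)\rceil$, and let $w$ be the stationary law of $P$. A *trial* starts from $w$ and draws $j$ uniformly from $\{0,\dots,J-1\}$. It plays $j$ uniform actions, reaching a state $s$, and then draws a uniform action $a$.

In the first version of the trial, $a$ is played. In the second, action 1 is played. Both continue with $J-j-1$ myopic steps. They record $j,s,a$ and a bit whose mean is $\bar r$ at the final state. Let $\mu,\nu$ be the two laws of this record, which take at most $2JNA$ values.

In an uncontrolled MDP, $\mu=\nu$. If $g^*-g^C\ge\varepsilon$, then mixing under $\pi^*$ gives
$$\frac\varepsilon2\le w(P_{\pi^*}^J-P^J)\bar r=\sum_{j<J}wP_{\pi^*}^j(P_{\pi^*}-P)P^{J-j-1}\bar r.$$
Uniform actions agree with $\pi^*$ for $j+1$ steps with probability at least $A^{-J}$. Therefore $\|\mu-\nu\|_1\ge\varepsilon/(2JA^J)$.

This distance is constant for fixed $H$, and is $N^{-o(1)}$ for $H=o(\ln N)$. Precede each trial by $H\lceil2\log_2N\rceil$ myopic steps. The required trials are then within total variation $o(1)$ of independent ones. Apply the tester of [8], reducing its error by a constant number of repetitions. ∎

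### A.6 Proof of Theorem 5

For bounded $N$, the claim follows from Theorem 2. Otherwise, use the frame with $\zeta=1$, $D=2$ and $\eta=8\varepsilon$. Let $M$ be the largest even number with $2M+2\le N$. There are $M$ decision states, entered uniformly, and $M$ terminal states besides *lose*.

Draw independent uniform signs $\theta_s$ for the decision states. Pair the $M$ terminal states, and give each pair opposite signs $u_x$ with an independent uniform orientation. State $x$ has reward $(1+u_x)/2$. Put $\sigma_1=1$ and $\sigma_a=-1$ for $a\ge2$. Within the gadget, let action $a$ move $s$ to $x$ with probability
$$(1+\eta\sigma_a\theta_su_x)/M.$$
Under $Q_0$, these transitions are uniform. With probability at least $0.9$, the average of the $\theta_s$ is at most $1/2$. Then (8) gives $g^*-g^C\ge\eta/8=\varepsilon$.

A reward-blind test does not see $u$. Take two independent draws from the prior, with normalized overlaps $\bar\theta=\langle\theta,\theta'\rangle/M$ and $\bar u=\langle u,u'\rangle/M$. Under $Q_0$, the product of their likelihood factors in one run has conditional mean $1+\eta^2\bar\theta\bar u$, whatever the strategy. The two overlaps are independent and sub-Gaussian, with variance proxies $1/M$ and $2/M$. Hence
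$$1+\chi^2(Q\|Q_0)\le\mathbb E\,e^{n\eta^2\bar\theta\bar u}\le\Big(1-\frac{2n^2\eta^4}{M^2}\Big)^{-1/2}.$$
For $n=\lfloor cM/\eta^2\rfloor$, this gives $\mathrm{TV}(Q,Q_0)\le0.2$. The argument for (9), restricted to reward-blind tests, proves the claim. ∎
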